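\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{asu}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Duality structure gradient descent:\\
a short proof of the convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duality structure gradient descent (\textsc{dsgd}) is a stochastic
steepest descent method in which the norm varies with the parameters.
Flynn bounded the expected time it needs to reach an approximate
stationary point. His proof estimates the bias and the second moment of
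the update separately, and combines the estimates by optional stopping.
We give a shorter proof that needs neither estimate and no martingale
theory. Completing a square and applying Jensen's inequality shows that
each step lowers the expected objective by a fixed amount until the
stopping time, and the theorem follows by summation. The argument covers
every convexity parameter and step-size allowed by the original theorem,
and it improves the constants. We also correct two points in the printed
statement and recover the guarantees for multi-layer neural networks.
\end{abstract}

\section{Introduction}

Gradient methods for training neural networks are usually analyzed under
the hypothesis that the gradient is Lipschitz continuous. This can fail
as soon as the network has a hidden layer. To obtain guarantees without
it, Flynn \cite{flynn} let the norm depend on the weights, and moved at
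each iteration in a steepest descent direction for the current norm. His
main theorem \cite[Theorem~3.5]{flynn} bounds the expected number of
iterations until the derivative is small in that norm.

The difficulty is that the search direction $\rho(g)$ is a nonlinear
function of the derivative estimate $g=\ell+\delta$. It can be biased
even though the error $\delta$ has mean zero. With step-size $\epsilon$
and smoothness constant $L$, a step lowers the objective by at least
$\epsilon X/2$, where
\begin{equation}\label{eq:X}
X=2\,\ell\cdot\rho(g)-L\epsilon\|g\|^2 .
\end{equation}
The proof in \cite{flynn} treats the two terms separately. Four
applications of uniform convexity, with parameter $c$, give
\begin{equation}\label{eq:old}
\begin{aligned}
2\,\E[\ell\cdot\rho(g)]&\ge(1+c)\|\ell\|^2-(1-c)\E\|\delta\|^2,\\
\E\|g\|^2&\le(2-c)\|\ell\|^2+(2-c^2)\E\|\delta\|^2 .
\end{aligned}
\end{equation}
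The optional stopping theorem transfers each estimate to a sum ending at
a truncated stopping time. The mean of that time then appears on both
sides of an inequality, which is solved before the truncation is
removed. We replace these steps by the following two.

\paragraph{Completing the square}
Since $g\cdot\rho(g)=\|g\|^2$, we have
$X=(2-L\epsilon)\|g\|^2-2\delta\cdot\rho(g)$. The coefficient of
$\|g\|^2$ is now positive, so no upper bound on the second moment is
needed. After completing the square, $\rho$ has disappeared, and
Jensen's inequality applies to the squared norms that remain.

\paragraph{Additive drift}
The result is a constant lower bound on the expected decrease at every
iteration before the stopping time. A telescoping sum turns it into a
bound on the running time.

\subsection{Outline}
Section~\ref{sec:example} shows on an example what is lost by splitting
\eqref{eq:X}. Section~\ref{sec:dsgd} contains the entire proof of the
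main result, Theorem~\ref{thm:main}, and deduces Flynn's theorem as
Corollary~\ref{cor:flynn}. That proof uses nothing from the other
sections. Section~\ref{sec:nn} treats neural networks, and
Section~\ref{sec:discussion} concludes. The appendix checks the
assumptions for networks, and shows that the convexity hypothesis has to
be read in the dual norm.

\subsection{Related work}
Ghadimi and Lan \cite{gl} gave the standard non-asymptotic analysis of
Euclidean stochastic gradient descent for non-convex functions. Expected
stopping times were studied for a stochastic line search in \cite{ps},
and for early stopping rules in \cite{early}, where optional stopping is
again used. These works concern the Euclidean norm. For a general
convexity parameter, the only earlier proof we know is that of
\cite{flynn}.

Absorbing the curvature term into $g\cdot\rho(g)$ is a familiar device
for inexact gradients. For the Euclidean norm, our inequality
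\eqref{eq:short} is Lemma~2 of Li, Bao, Zhang and Richt\'arik
\cite{page}. For a general norm, Sokolov, Tyurin and Richt\'arik
\cite{str} bound $\delta\cdot\rho(g)$ by Young's inequality with a free
weight; see also \cite{ef}. These are the closest precedents for our
first step. Young's inequality alone does not involve $c$, and so does
not give the range of accuracies and step-sizes in Flynn's theorem. We
reach that range by keeping the convexity remainder in both Young's and
Jensen's inequalities, and by using the weight $2-L\epsilon$ when
$\epsilon>1/L$.

The two inequalities with remainder are classical; see \cite{xu} and
\cite[Corollary~4.17]{chidume}. They also underlie \eqref{eq:old}. Our
final summation is the elementary proof of the additive drift theorem,
as presented by Lengler \cite[Theorem~1]{lengler}, who also recounts its
history. Both tools are proved in full below.

\paragraph{Notation}
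We write $\eta\cdot u$ for the value of a linear functional $\eta$ at a
vector $u$, and $f'(w)$ for the derivative of $f$, regarded as a
functional. A norm applied to a functional means the dual norm,
$\|\eta\|=\sup_{\|u\|=1}\eta\cdot u$. A vector $u$ is \emph{dual to}
$\eta$ if
\[
\|u\|=\|\eta\|\qquad\text{and}\qquad\eta\cdot u=\|\eta\|^2 .
\]
Such a vector exists by compactness, and then $su$ is dual to $s\eta$
for every real $s$.

\section{Motivating example}\label{sec:example}

Fix $c\in[0,1]$, and give $\R^2$ the norm whose dual is
\[
\|\eta\|^2=\max\{\eta_1^2+c\eta_2^2,\ c\eta_1^2+\eta_2^2\}.
\]
Each of the two quadratic forms is at least $c\|\eta\|^2$. By the
parallelogram law, the dual norm therefore has convexity parameter $c$,
in the sense of \eqref{eq:convex} below. Let $\ell=(1,0)$, and let
$\delta=(0,\pm1)$ with equal probabilities, so that
$\|\ell\|=\|\delta\|=1$. The vector $u=(c,\pm1)$ is dual to
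$g=(1,\pm1)$. Indeed $g\cdot u=1+c=\|g\|^2$, and the Cauchy--Schwarz
inequality for the second form gives $\|u\|^2\le1+c$.

With $\rho(g)=u$ we get $\ell\cdot\rho(g)=c$, so the first estimate in
\eqref{eq:old} is an equality. The second overstates $\|g\|^2$ by
$(1-c)(3+c)$. Here the worst possible bias comes with a small second
moment, which suggests estimating $X$ as a whole. Its value is
$2c-L\epsilon(1+c)$. This is exactly the constant $D$ of
Theorem~\ref{thm:main} at $\gamma=\sigma^2=1$.

\section{Duality Structure Gradient Descent}\label{sec:dsgd}

We use the setting of \cite{flynn}. Each $w\in\R^n$ carries a norm
$\|\cdot\|_w$, with $\|u\|_w$ jointly continuous in $(w,u)$. A
\emph{duality structure} is a measurable choice of a vector
$\rho_w(\eta)$ dual to $\eta$ in this norm. Given a starting point
$w(1)$, a step-size $\epsilon>0$ and derivative estimates $g(t)$, the
\textsc{dsgd} iteration is
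\[
w(t+1)=w(t)-\epsilon\,\rho_{w(t)}(g(t)).
\]
Let $\F(t)$ be the $\sigma$-algebra generated by $w(1),g(1),\dots,g(t)$.
For an accuracy $\gamma>0$, the quantity to be bounded is the mean of
\[
\tau=\inf\bigl\{t\ge1:\ \|f'(w(t))\|_{w(t)}^2\le\gamma\bigr\}.
\]
There are three assumptions, on the objective, the noise and the norms.
The first is one side of the two-sided bound required in \cite{flynn}.

\begin{asu}\label{asu:f}
The objective $f$ is of class $C^1$ and satisfies $f\ge f^*>-\infty$.
For some $L\ge0$, and every $w$, $\eta$ and $\epsilon>0$,
\[
f(w-\epsilon\rho_w(\eta))\le
f(w)-\epsilon f'(w)\cdot\rho_w(\eta)+\tfrac L2\epsilon^2\|\eta\|_w^2 .
\]
\end{asu}

\begin{asu}\label{asu:noise}
The errors $\delta(t)=g(t)-f'(w(t))$ satisfy
\[
\E[\delta(t)\mid\F(t-1)]=0,\qquad
\E\bigl[\|\delta(t)\|_{w(t)}^2\mid\F(t-1)\bigr]\le\sigma^2<\infty .
\]
\end{asu}

\begin{asu}\label{asu:convex}
For some $c\ge0$, every $w$ and all functionals $x,y$,
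\begin{equation}\label{eq:convex}
\Bigl\|\frac{x+y}2\Bigr\|_w^2\le
\frac12\|x\|_w^2+\frac12\|y\|_w^2-\frac c4\|x-y\|_w^2 .
\end{equation}
\end{asu}

Taking $y=-x$ shows that $c\le1$. Every norm admits $c=0$, and inner
product norms admit $c=1$. We use the assumption only through the next
lemma.

\begin{lem}\label{lem:square}
Let the dual norm $\|\cdot\|$ satisfy \eqref{eq:convex}, and let $u$ be
dual to $\eta$. For every functional $\xi$, and every square-integrable
random functional $\delta$ of mean zero,
\begin{align}
\|\eta\|^2-2\,\xi\cdot u+\|\xi\|^2&\ge c\|\eta-\xi\|^2,
\label{eq:square}\\
\E\|\eta+\delta\|^2&\ge\|\eta\|^2+c\,\E\|\delta\|^2 .
\label{eq:jensen}
\end{align}
\end{lem}

\begin{proof}
For $\xi=\eta+h$, the left side of \eqref{eq:square} equals
$R(h)=\|\eta+h\|^2-\|\eta\|^2-2h\cdot u$. It is non-negative because
$\xi\cdot u\le\|\xi\|\|\eta\|$, so
$\kappa=\inf_{h\ne0}R(h)/\|h\|^2$ is finite. By \eqref{eq:convex} with
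$x=\eta+h$ and $y=\eta$,
\[
R(h)\ge2R(h/2)+\tfrac c2\|h\|^2\ge\tfrac{\kappa+c}2\|h\|^2 .
\]
Hence $\kappa\ge c$, which is \eqref{eq:square}. Taking expectations in
$R(\delta)\ge c\|\delta\|^2$ gives \eqref{eq:jensen}.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asu:f}--\ref{asu:convex} hold, and put
$G=f(w(1))-f^*$. If
\[
D:=(1+c-L\epsilon)\gamma-(1-c+cL\epsilon)\sigma^2>0,
\]
then
\[
\E[\tau]\le1+\frac{2G}{\epsilon D}.
\]
\end{thm}

\begin{proof}
Put $r=1-L\epsilon\le1$, so that $D=(c+r)\gamma-(1-cr)\sigma^2$. As
$D>0$ and $1-cr\ge0$, we have $r>-c\ge-1$.

Fix $t$, and write $\E_t$ for expectation given $\F(t-1)$. This
$\sigma$-algebra determines the norm $\|\cdot\|=\|\cdot\|_{w(t)}$, the
derivative $\ell=f'(w(t))$ and the event $\{\tau>t\}$. Write
$g=g(t)=\ell+\delta$ and $u=\rho_{w(t)}(g)$. Since
$\ell\cdot u=\|g\|^2-\delta\cdot u$, Assumption~\ref{asu:f} gives
\begin{equation}\label{eq:descent}
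f(w(t))-f(w(t+1))\ge\tfrac\epsilon2X,
\qquad X=(1+r)\|g\|^2-2\,\delta\cdot u .
\end{equation}
We claim that $\E_tX\ge D$ on $\{\tau>t\}$, where $\|\ell\|^2>\gamma$.

If $r\ge0$, then \eqref{eq:square} with $\eta=g$ and $\xi=\delta$ gives
\begin{equation}\label{eq:short}
X\ge r\|\ell+\delta\|^2+c\|\ell\|^2-\|\delta\|^2 .
\end{equation}
By \eqref{eq:jensen},
$\E_tX\ge(c+r)\|\ell\|^2-(1-cr)\E_t\|\delta\|^2\ge D$.

If $r<0$, put $s=1+r>0$. Then \eqref{eq:square} with $\eta=sg$ and
$\xi=\delta$ gives $sX\ge c\|s\ell+r\delta\|^2-\|\delta\|^2$. By
\eqref{eq:jensen}, and because $1+cr\ge s$,
\[
s\,\E_tX\ge cs^2\gamma-(1-c^2r^2)\sigma^2
=(1+cr)D-r(1-c)^2\gamma\ge sD .
\]

Finally, let $V_t=\E[(f(w(t))-f^*)\mathbf 1_{\tau>t}]\ge0$. The claim,
\eqref{eq:descent} and $\mathbf 1_{\tau>t+1}\le\mathbf 1_{\tau>t}$ give
$V_{t+1}+\frac{\epsilon D}2\PP(\tau>t)\le V_t$. Since $V_1\le G$,
summing over $t$ yields
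\[
\E[\tau]-1=\sum_{t\ge1}\PP(\tau>t)\le\frac{2G}{\epsilon D}.\qedhere
\]
\end{proof}

Flynn's theorem follows by weakening the constants.

\begin{cor}[{\cite[Theorem~3.5]{flynn}}]\label{cor:flynn}
Let Assumptions~\ref{asu:f}--\ref{asu:convex} hold, and suppose that
\begin{equation}\label{eq:range}
\gamma>\frac{1-c}{1+c}\,\sigma^2,\qquad
L\epsilon<\frac{(1+c)\gamma-(1-c)\sigma^2}{(2-c)\gamma+(2-c^2)\sigma^2}.
\end{equation}
Then
\begin{equation}\label{eq:flynn}
\E[\tau]\le
\frac{2G+\epsilon\,(1+c-L\epsilon(2-c))\gamma}
{\epsilon(1+c-L\epsilon(2-c))\gamma
 -\epsilon(L\epsilon(2-c^2)+1-c)\sigma^2}.
\end{equation}
\end{cor}

\begin{proof}
Write the denominator as $\epsilon D_0$. Then \eqref{eq:range} gives
$D_0>0$, the numerator is at least $2G+\epsilon D_0$, and
$D-D_0=L\epsilon(1-c)(\gamma+(2+c)\sigma^2)\ge0$. Apply
Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}\label{rem:statement}
Corollary~\ref{cor:flynn} is the statement that the proof in
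\cite{flynn} establishes. The printed statement needs two corrections.

First, it omits the factor $\epsilon$ in the numerator of
\eqref{eq:flynn}, although the last display of its proof contains that
factor. For $\epsilon\le1$ the printed bound follows from
\eqref{eq:flynn}. For $\epsilon>1$ it is false: with $f\equiv f^*$,
$\sigma=0$ and $0<L<1/(2\epsilon)$, it asserts that
$1=\tau\le1/\epsilon$.

Second, \cite{flynn} states \eqref{eq:convex} for vectors but applies it
to derivatives, which are measured in the dual norm.
Assumption~\ref{asu:convex} imposes it where it is used. The distinction
is immaterial for $c=0$ and $c=1$. In general the theorem is false if
\eqref{eq:convex} is assumed only for vectors; see
Proposition~\ref{prop:primal}.
\end{rem}

\section{Application to Neural Networks with Multiple Layers}
\label{sec:nn}

We now recover the network guarantees of \cite[Section~4]{flynn}. The
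weights are $n\times n$ matrices $w=(w_1,\dots,w_K)$. The activation
$\varphi$ acts entrywise and satisfies $|\varphi|\le1$,
$|\varphi'|\le\alpha$ and $|\varphi''|\le\beta$. The training pairs
$(x_j,z_j)$, $1\le j\le m$, have entries in $[-1,1]$. The objective is
$f=\frac1m\sum_jf_j$, where
\[
y^0=x_j,\qquad y^k=\varphi(w_ky^{k-1}),\qquad f_j(w)=\|y^K-z_j\|_2^2 .
\]

\subsection{Family of norms and duality structure}
Fix $q\in[1,\infty]$, and measure matrices in the operator norm induced
by $\|\cdot\|_q$. Put $d_1=4n^{1-1/q}$ and $d_2=2n^{\max\{0,1-2/q\}}$.
For each layer $i$, let $A_{i,i}=\alpha n^{1/q}$ and
$B_{i,i}=\beta n^{2/q}$, and for $k>i$ let
\[
A_{i,k}=\alpha\|w_k\|_qA_{i,k-1},\qquad
B_{i,k}=\beta\|w_k\|_q^2A_{i,k-1}^2+\alpha\|w_k\|_qB_{i,k-1}.
\]
The functions $p_i(w)=(1+d_2A_{i,K}^2+d_1B_{i,K})^{1/2}$ are those of
\cite[Proposition~4.3]{flynn}, written recursively. The norm at $w$ and
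its dual are
\[
\|u\|_w=\sum_ip_i(w)\|u_i\|_q,\qquad
\|\eta\|_w=\max_i\frac{\|\eta_i\|_q}{p_i(w)} .
\]
To define $\rho_w(\eta)$, choose a layer $i$ attaining the maximum. In
that layer take $p_i(w)^{-2}$ times a matrix dual to $\eta_i$, and in
the other layers take zero.

\subsection{Convergence analysis}
The next lemma is proved in the appendix.

\begin{lem}\label{lem:nn}
Assumption~\ref{asu:f} holds with $L=1$ and $f^*=0$. If $g(t)$ is the
average of $f_j'(w(t))$ over $b$ indices drawn uniformly and
independently at time $t$, then Assumption~\ref{asu:noise} holds with
$\sigma^2=\frac8bKn^{\max\{1+2/q,\,4-4/q\}}$.
\end{lem}

\begin{thm}\label{thm:nn}
Let $G=f(w(1))$.
\begin{enumerate}
\item With exact derivatives and $\epsilon=1$, we have
$\min_{1\le t\le T}\|f'(w(t))\|_{w(t)}^2\le2G/T$.
\item With mini-batches as in Lemma~\ref{lem:nn}, if
$(1-\epsilon)\gamma>\sigma^2$, then
\[
\E[\tau]\le1+\frac{2G}{\epsilon((1-\epsilon)\gamma-\sigma^2)} .
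\]
\end{enumerate}
\end{thm}

\begin{proof}
For the first part, sum \eqref{eq:descent} with $r=0$ and $\delta=0$.
The second is Theorem~\ref{thm:main} with $c=0$ and $L=1$.
\end{proof}

The first part is \cite[Theorem~4.8]{flynn}. Theorem~4.10 of that paper
uses the variance bound $\bar\sigma^2=4\sigma^2$, an accuracy
$\gamma>\bar\sigma^2$, and the step-size
$\epsilon=(\gamma-\bar\sigma^2)/(4(\gamma+\bar\sigma^2))$. For these
values $(1-\epsilon)\gamma-\sigma^2\ge3\gamma/4$, so
\[
\E[\tau]\le1+\frac{8G}{3\epsilon\gamma}
\le1+\frac{16G\bar\sigma^2}{(\gamma-\bar\sigma^2)^2}
+\frac{16G}{\gamma-\bar\sigma^2}.
\]
This implies the bound stated there once $\gamma+\bar\sigma^2$ in its
denominators is replaced by $\gamma-\bar\sigma^2$. The plus sign comes
from a slip in the first display of the proof of
\cite[Corollary~3.6]{flynn}, and we do not claim that version.

\section{Discussion}\label{sec:discussion}

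The bias and the second moment of the \textsc{dsgd} update matter only
through the combination \eqref{eq:X}, which is easier to bound than its
two terms separately. For a given step-size, one use of
\eqref{eq:square} and one of \eqref{eq:jensen} suffice. The argument
also allows a strictly larger range of step-sizes than \eqref{eq:range}
when $c<1$ and $L>0$. Section~\ref{sec:example} shows that the one-step
bound is attained when $\|\ell\|^2=\sigma^2$. We make no claim of
optimality for other ratios of signal to noise.

\begin{thebibliography}{99}

\bibitem{chidume}
C.~Chidume.
\emph{Geometric Properties of Banach Spaces and Nonlinear Iterations}.
Lecture Notes in Mathematics 1965, Springer, 2009.

\bibitem{flynn}
T.~Flynn.
The duality structure gradient descent algorithm: analysis and
applications to neural networks.
arXiv:1708.00523, first posted 2017. Numbering refers to the revised
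version.

\bibitem{early}
T.~Flynn, K.~M. Yu, A.~Malik, N.~D'Imperio and S.~Yoo.
Bounding the expected run-time of nonconvex optimization with early
stopping. arXiv:2002.08856, 2020.

\bibitem{gl}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic
programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem{ef}
K.~Gruntkowska, A.~Gaponov, Z.~Tovmasyan and P.~Richt\'arik.
Error feedback for Muon and friends. arXiv:2510.00643, 2025.

\bibitem{lengler}
J.~Lengler.
Drift analysis. arXiv:1712.00964, 2017.

\bibitem{page}
Z.~Li, H.~Bao, X.~Zhang and P.~Richt\'arik.
PAGE: a simple and optimal probabilistic gradient estimator for
nonconvex optimization.
In \emph{International Conference on Machine Learning}, 2021.
arXiv:2008.10898.

\bibitem{ps}
C.~Paquette and K.~Scheinberg.
A stochastic line search method with convergence rate analysis.
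arXiv:1807.07994, 2018.

\bibitem{str}
I.~Sokolov, A.~Tyurin and P.~Richt\'arik.
Rennala NSGD: asynchronous stochastic optimization beyond Euclidean
geometry. arXiv:2610.38773, 2026.

\bibitem{xu}
H.-K. Xu.
Inequalities in Banach spaces with applications.
\emph{Nonlinear Analysis}, 16(12):1127--1138, 1991.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:nn}}
We follow the estimates of \cite{flynn}, differentiating along a single
line. Let $u$ vanish outside layer $i$, with $\|u_i\|_q=1$, and let dots
denote derivatives along $\lambda\mapsto w+\lambda u$. The numbers
$A_{i,k}$, $B_{i,k}$ and $p_i$ are constant on this line. Write $\odot$
for the entrywise product, and evaluate $\varphi'$ and $\varphi''$ at
the input to the activation in the layer concerned. For $k>i$,
\begin{align*}
\dot y^i&=\varphi'\odot u_iy^{i-1},&
\ddot y^i&=\varphi''\odot(u_iy^{i-1})^{\odot2},\\
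\dot y^k&=\varphi'\odot w_k\dot y^{k-1},&
\ddot y^k&=\varphi''\odot(w_k\dot y^{k-1})^{\odot2}
+\varphi'\odot w_k\ddot y^{k-1}.
\end{align*}
Since $\|y^{i-1}\|_q\le n^{1/q}$ and $\|v^{\odot2}\|_q\le\|v\|_q^2$,
induction gives $\|\dot y^k\|_q\le A_{i,k}$ and
$\|\ddot y^k\|_q\le B_{i,k}$ for $k\ge i$. The entries of $y^K-z_j$ lie
in $[-2,2]$, so H\"older's inequality gives
\begin{align*}
|\dot f_j|&=|2\langle y^K-z_j,\dot y^K\rangle|
\le d_1A_{i,K}\le d_1p_i/\sqrt{d_2},\\
|\ddot f_j|&=\bigl|2\|\dot y^K\|_2^2
+2\langle y^K-z_j,\ddot y^K\rangle\bigr|
\le d_2A_{i,K}^2+d_1B_{i,K}\le p_i^2=\|u\|_w^2 .
\end{align*}
Every $\rho_w(\eta)$ is a multiple of such a $u$. The second bound and
Taylor's theorem therefore give Assumption~\ref{asu:f} with $L=1$. The
first bound gives
$\|f_j'(w)\|_w^2\le d_1^2/d_2=8n^{\min\{1,2-2/q\}}$.

The mini-batch estimate is unbiased, so it remains to bound its
variance. Put $\nu=|1/2-1/q|$. Comparing the vector norms $\|\cdot\|_q$
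and $\|\cdot\|_2$, and then the spectral and Frobenius norms, gives
$n^{-1/2-\nu}\|U\|_F\le\|U\|_q\le n^\nu\|U\|_F$ for $n\times n$ matrices
$U$. By duality, the inner product norm
$|\eta|_w^2=\sum_i\|\eta_i\|_F^2/p_i(w)^2$ satisfies
\[
K^{-1}n^{-2\nu}|\eta|_w^2\le\|\eta\|_w^2\le n^{1+2\nu}|\eta|_w^2 .
\]
In an inner product norm, variances of independent terms add, and each
is at most the second moment. Hence, at $w=w(t)$,
\[
\E_t\|\delta(t)\|_w^2
\le\frac{n^{1+2\nu}}b\max_j|f_j'(w)|_w^2
\le\frac{8K}b\,n^{1+4\nu+\min\{1,2-2/q\}} .
\]
The exponent is $1+2/q$ for $q\le2$ and $4-4/q$ for $q\ge2$. \qed

\subsection{Auxiliary results}
The following example justifies the second correction in
Remark~\ref{rem:statement}.

\begin{prop}\label{prop:primal}
There is a norm on $\R^{11}$, independent of $w$, that satisfies
\eqref{eq:convex} for all \emph{vectors} $x,y$ with $c=1/94$, and a
problem satisfying Assumptions~\ref{asu:f} and~\ref{asu:noise}, such
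that \eqref{eq:range} holds but $\tau=\infty$.
\end{prop}

\begin{proof}
Write $x=(a,y)\in\R\times\R^{10}$, and let $|\cdot|$ be the Euclidean
norm. Let $e_1,\dots,e_{11}\in\R^{10}$ be unit vectors forming a regular
simplex, so that $\sum_ie_i=0$ and $\langle e_i,e_j\rangle=-1/10$ for
$i\ne j$. Put $y_i=\langle y,e_i\rangle$ and $\theta=0.99$, and define
\[
Q_0=\tfrac12a^2+|y|^2,\qquad
Q_i=a^2+2\theta ay_i+\tfrac12y_i^2+\tfrac12|y|^2,\qquad
\|x\|^2=\max_{0\le k\le11}Q_k(x).
\]
For $i\ge1$ the eigenvalues of $Q_i$ are $1\pm\theta$ and $1/2$, and the
eigenspace for $1-\theta$ is spanned by $v_i=(1,-e_i)$. Thus $\|\cdot\|$
is a norm with $\|x\|^2\le2|x|^2\le4Q_0(x)$, and
$\|x'\|^2\le4Q_i(x')$ whenever $x'\perp v_i$. Moreover
$Q_i(v_i)=0.02$, $Q_0(v_i)=1.5$, and $Q_j(v_i)=1.703$ for $j\ne0,i$.
Hence $\|v_i\|^2\le90\,Q_i(v_i)$. Writing $x=\lambda v_i+x'$ with
$x'\perp v_i$, we obtain
\[
\|x\|\le\sqrt{90\,Q_i(\lambda v_i)}+\sqrt{4\,Q_i(x')}
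\le\sqrt{94\,Q_i(x)} .
\]
So every $Q_k$ is at least $\|\cdot\|^2/94$. The parallelogram law for
each $Q_k$ now gives \eqref{eq:convex} for vectors, with $c=1/94$.

Let $f(a,y)=a^2/2$. Since $a^2\le2\|x\|^2$, Assumption~\ref{asu:f} holds
with $L=2$, and so does its two-sided form. Start at $w(1)=(\theta,0)$,
and let $\delta(t)=(0,e_i)$, with $i$ drawn uniformly and independently
at each step. Since $|y|\le\|x\|$, Assumption~\ref{asu:noise} holds with
$\sigma=1$.

At a point with $a=\theta$ the estimate is $g=(\theta,e_i)$. We have
$(g\cdot x)^2\le Q_i(x)$ for every $x$, so $\|g\|\le1$. The vector
$u=(0,e_i)$ has $\|u\|=1=g\cdot u$. It is therefore dual to $g$, and it
is the only such vector by strict convexity. Consequently the first
coordinate of $w(t)$ stays equal to $\theta$. As $\|(1,0)\|=1$, it
follows that $\|f'(w(t))\|^2\ge\theta^2=0.9801$ for all $t$, and
$\tau=\infty$ for $\gamma=0.98$. On the other hand
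$(1-c)/(1+c)=93/95<0.98$, so \eqref{eq:range} holds for all sufficiently
small $\epsilon$.
\end{proof}

\end{document}
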